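# The Exact Price of Uneven Coordinate Sampling in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic block-coordinate gradient projection sees its objective only through a stochastic gradient whose $i$-th coordinate survives with probability $p_i$ and is otherwise replaced by zero. We ask how well any algorithm can do with this information when the masks and their rates are hidden. Let $\rho=p_{\min}/p_{\max}$. For monotone submodular functions that are weakly DR-submodular with parameter $\gamma$, we prove that the optimal polynomial-time approximation ratio over convex sets is
$$\min\{\gamma\rho,\ 1-e^{-\gamma}\},$$
unless NP = RP. In particular, uneven sampling costs nothing for DR-submodular functions until $\rho$ falls below $1-1/e$. One algorithm attains the ratio for all $\rho$, with additive error $\epsilon$ after $O(\epsilon^{-2}\log(1/\epsilon))$ queries. As a consequence, a single efficiently computable random independent set of a matroid is a $(1-1/e-\epsilon)$-approximation for every weighted sum of given monotone submodular functions with weights in $[1-1/e,1]$. This interval cannot be enlarged.

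## 1. Introduction

Continuous submodular maximization models budget allocation, influence maximization, and relaxations of subset selection. For monotone weakly DR-submodular functions with parameter $\gamma$, projected gradient ascent has ratio $\gamma^2/(1+\gamma^2)$ [1]. Boosted gradient ascent, which builds on non-oblivious search [2], raises it to $1-e^{-\gamma}$ [3]. Pedramfar and Aggarwal [4] recently proved that these ratios are optimal with feasible and with unrestricted queries, respectively. These gradient methods need unbiased gradients.

Li et al. [5], following the convex method of [6], multiply the $i$-th gradient coordinate by a Bernoulli variable of mean $p_i$ before each projected step. They state the guarantee $p_{\min}\gamma^2/(1+\gamma^2)$ over products of intervals. On such sets a monotone function is maximized at the top corner, so no loss is necessary. The rates do matter once a constraint couples the coordinates, because a frequently reported coordinate then looks more valuable than it is.

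If the masks are visible, their rates can be estimated and divided out, as in federated learning [7]. The recursion of [5], however, uses only the masked vector, and sometimes nothing more is available. For example, an advertising channel may record an unknown fraction of its conversions, and an unrecorded conversion looks like no conversion. We therefore ask: *what is the best guarantee obtainable from masked gradients alone?*

The closest earlier work is that of Goundan and Schulz [8], who analyze greedy selection with an approximate incremental oracle. A direction that is best for the mean masked gradient is $\rho$-approximately best for the true gradient, where $\rho=p_{\min}/p_{\max}$. Their argument, applied to continuous greedy [9], thus gives $1-e^{-\gamma\rho}$. This is the best guarantee that we can extract from the literature, and we show that it is suboptimal for every $\rho<1$. Our contributions are the following.

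(i) We determine the ratio of the recursion of [5]. It is $1$ on products of intervals and exactly $\gamma^2\rho/(1+\gamma^2\rho)$ on general convex sets.

(ii) We design a gradient projection algorithm with ratio $\min\{\gamma\rho,1-e^{-\gamma}\}$ that does not know $\rho$, and we prove matching hardness. At $\gamma=1$ and $\rho=1-1/e$, its ratio is $0.632$, against $0.469$ for the greedy bound and $0.387$ for the recursion.

(iii) We show that the ratio $1-1/e$ for matroids [9] can be attained simultaneously for a whole box of objective weights. Work on robust submodular maximization [10, 11] compares with the best worst-case value, whereas we compare each weighting with its own optimum.

Section 2 fixes notation, and Section 3 gives the model and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Mathematical Background

Let $\mathcal X=[0,1]^n$ and $[n]=\{1,\dots,n\}$. Vector inequalities, $\vee$, and $\wedge$ are coordinatewise. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\Pi$ denotes Euclidean projection.

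A continuously differentiable $F:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla F\ge0$. It is *submodular* if $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$, or equivalently
$$\partial_iF(x)\ge\partial_iF(y)\qquad\text{whenever }x\le y,\ x_i=y_i.\tag{1}$$
It is *weakly DR-submodular* with parameter $\gamma\in(0,1]$ if $\nabla F(x)\ge\gamma\nabla F(y)$ for $x\le y$. As in [5], we require all three properties, and we call this class $\mathcal C_\gamma$. Thus $\mathcal C_1$ consists of the monotone DR-submodular functions. For $F\in\mathcal C_\gamma$ and $x\le y$, integration gives
$$\gamma\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\gamma^{-1}\langle\nabla F(x),y-x\rangle.\tag{2}$$

Put $f(S)=F(\mathbf 1_S)$. The *connectivity function* [12]
$$I(S)=f(S)+f(S^c)-f([n])-f(\emptyset)$$
is nonnegative and submodular, hence subadditive. For $i\in A$ and $j\notin A$, let $R=\{k\in A:k<i\}\cup\{k\notin A:k<j\}$ and
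$$J(A,i,j)=f(R+i)+f(R+j)-f(R+i+j)-f(R)\ge0.$$
Telescoping in $i$ and in $j$ yields
$$I(A)=\sum_{i\in A,\ j\notin A}J(A,i,j).\tag{3}$$

## 3. Problem Formulation and Algorithm Design

We study the problem
$$F^*=\max_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_\xi[F_\xi(x)].$$
A query at $x\in\mathcal X$ returns only
$$h(x)=Qg(x),\qquad Q=\operatorname{diag}(q_1,\dots,q_n).\tag{4}$$
Here $g(x)$ is an unbiased stochastic gradient, and the $q_i$ are Bernoulli variables with fixed means $p_i$, independent of each other and of $g(x)$. Write $P=\operatorname{diag}(p_1,\dots,p_n)$. The recursion of [5] is
$$x(t+1)=\Pi_{\mathcal K}\big(x(t)+\alpha(t)h(x(t))\big).\tag{5}$$
We allow queries outside $\mathcal K$. Without them, $1/2$ cannot be beaten with polynomially many queries even when $\gamma=\rho=1$ [4].

**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is nonempty, closed, and convex, and we can project onto it. Moreover, $F\in\mathcal C_\gamma$ for a known $\gamma$.

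**Assumption 2.** Each query uses fresh randomness, $\mathbb E[h(x)]=P\nabla F(x)$, and $\mathbb E\|h(x)\|^2\le B^2$. The rates lie in $[p_0,1]$. The numbers $B$ and $p_0>0$ are known, but $P$ is not.

Our algorithmic guarantees use only these assumptions. Our lower bounds hold for oracles of the specific form (4). Throughout, set
$$\kappa=1-e^{-\gamma},\qquad \rho_0=\kappa/\gamma\in[1-1/e,1),\qquad \Gamma=\min\{\gamma\rho,\kappa\}.$$
The algorithm has two stages and parameters $\eta,\delta,T$.

**Stage 1: calibration.** Mixed differences are symmetric, so two interacting coordinates reveal the ratio of their rates. The same symmetry characterizes potential games [13]. If $v$ is uniform on $[0,1]$, then
$$h_i(\mathbf 1_R+v\mathbf 1_{\{i\}})-h_i(\mathbf 1_{R+j}+v\mathbf 1_{\{i\}})$$
has mean $p_iJ(A,i,j)$ and second moment at most $4B^2$. Exchanging $i$ and $j$, with $R$ unchanged, gives mean $p_jJ(A,i,j)$.

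Let $\sigma=(1-\rho_0)p_0^2\eta/(6n^2)$. The median-of-means estimator finds either mean to within $\sigma$, with failure probability at most $\delta/(2n^3)$, from $O((1+B^2/\sigma^2)\log(2n/\delta))$ queries. We replace negative estimates by zero.

Start with the partition of $[n]$ into singletons, and perform $n-1$ rounds in the manner of Kruskal's algorithm:

1. For each part $A$, each $i\in A$, and each $j\notin A$, compute estimates $a_{ij}$ of $p_iJ(A,i,j)$ and $b_{ij}$ of $p_jJ(A,i,j)$.
2. Choose a pair with the largest $a_{ij}$. Record the edge $(i,j)$ and its two estimates, and merge the parts containing $i$ and $j$.

The recorded edges form a spanning tree $\mathcal E$. Let $d$ maximize $\sum_i d_i$ over $[0,1]^n$ subject to
$$d_i(a_{ij}-\sigma)_+\le d_j(b_{ij}+\sigma),\qquad d_j(b_{ij}-\sigma)_+\le d_i(a_{ij}+\sigma)\tag{6}$$
for $(i,j)\in\mathcal E$. Finally, put $c_{ij}=n^2(a_{ij}+\sigma)/p_0$ and
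$$\Theta=\{\theta\in[0,1]^n:\ c_{ij}|\theta_i-\theta_j|\le\eta\text{ for all }(i,j)\in\mathcal E\}.$$

**Stage 2: gradient projection along a bent path.** Calibration cannot compare coordinates that do not interact. To hedge against the remaining uncertainty, we keep two auxiliary vectors $s$ and $\theta$. They bend the segment from $0$ to $x$ on which boosted gradient ascent [3] places its queries.

For a scalar $\theta\in[0,1]$, define
$$w(\theta)=\theta+\rho_0(1-\theta),\qquad \omega(\theta)=\frac1{\rho_0(1-\theta)}\left(\frac{\theta}{e^{\gamma\theta}-1}-\frac{w(\theta)}{e^\gamma-1}\right),$$
with $\omega$ extended to the endpoints by continuity. Lemma 9 shows that $0\le\omega\le1$. Hence
$$m^+=\mathbf 1_{[1,2)},\qquad m^-_\theta=\omega(\theta)\mathbf 1_{[0,1)}+(1-\omega(\theta))\mathbf 1_{[2,3]}$$
are probability densities on $[0,3]$. For $s\in[0,1]$ and $u\in[0,3]$, let
$$\begin{aligned}
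N_\theta(s,u)&=s\,m^+(u)+\rho_0(1-s)m^-_\theta(u),\\
\Delta_\theta(u)&=m^+(u)-\rho_0m^-_\theta(u),\\
H_\theta(u)&=e^{-\gamma}w(\theta)+\kappa\int_0^uN_\theta(\theta,v)\,dv.
\end{aligned}$$
Note that $\int_0^3N_\theta(s,u)\,du=w(s)$, and so $H_\theta(3)=w(\theta)$.

A state $(x,s,\theta)\in\mathcal K\times[0,1]^n\times\Theta$ determines a path $z$ by
$$z(0)=0,\qquad \dot z_i(u)=\frac{\rho_0\,x_i\,N_{\theta_i}(s_i,u)}{H_{\theta_i}(u)}.\tag{7}$$
By Lemma 9, it increases from $0$ to $x$. The state also determines three kernels:
$$\begin{aligned}
k_i^x(u)&=\rho_0N_{\theta_i}(s_i,u),\qquad k_i^s(u)=\rho_0\Delta_{\theta_i}(u),\\
k_i^\theta(u)&=\dot z_i(u)\Big(\kappa\int_u^3\Delta_{\theta_i}(v)\,dv-1+\rho_0\Big).
\end{aligned}$$
All of these functions have elementary closed forms.

Start from any state, and let $\alpha=\sqrt n/(6B\sqrt T)$. In each of $T$ iterations, draw $u$ uniformly from $[0,3]$ and make the single query $h=h(z(u))$. Set $\hat G_i^\bullet=3d_ik_i^\bullet(u)h_i$ for $\bullet\in\{x,s,\theta\}$, and update
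$$x\leftarrow\Pi_{\mathcal K}(x+\alpha\hat G^x),\qquad s\leftarrow\Pi_{[0,1]^n}(s+\alpha\hat G^s),\qquad \theta\leftarrow\Pi_\Theta(\theta+\alpha\hat G^\theta).\tag{8}$$
For both (5) and (8), the output is $x(\tau)$, with $\tau$ uniform on $\{1,\dots,T\}$.

## 4. Main Results

We begin with the original recursion.

**Theorem 3.** *Under Assumptions 1 and 2, run (5) with $\alpha(t)=1/(\beta+\sqrt t)$, where $\beta>0$. Then*
$$\mathbb E[F(x(\tau))]\ge\frac{\gamma^2\rho}{1+\gamma^2\rho}F^*-O(1/\sqrt T).$$
*If $\mathcal K$ is a product of intervals, the coefficient can be replaced by $1$. In general it cannot be increased for any $\gamma$ and $\rho$, even when $n=2$.*

For $\rho=1$, the general coefficient and its tightness are known [1, 4]. The next two theorems answer our question.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le B$. With parameters depending only on $n,\gamma,B,p_0,\epsilon$, the two-stage algorithm satisfies*
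$$\mathbb E[F(x(\tau))]\ge\min\{\gamma\rho,\,1-e^{-\gamma}\}\,F^*-\epsilon.$$
*Stage 1 uses $O_\gamma\big(n^9B^2p_0^{-4}\epsilon^{-2}\log\frac{2nB}{p_0\epsilon}\big)$ queries, and Stage 2 uses $O(nB^2p_0^{-2}\epsilon^{-2})$.*

The bound $p_0$ affects the number of queries but not the ratio. No Lipschitz condition on the gradient is needed.

Say that an algorithm *has ratio $c$* if, given any $\epsilon>0$, it returns a feasible point of expected value at least $cF^*-\epsilon$.

**Theorem 5.** *Fix rational $\gamma,\rho\in(0,1]$, and consider oracles (4) with $p_{\min}/p_{\max}=\rho$.*

*(a) Unless NP = RP, no randomized algorithm running in time polynomial in the input size and $1/\epsilon$ has ratio $c>\min\{\gamma\rho,1-e^{-\gamma}\}$ for $\mathcal C_\gamma$ over explicitly given polytopes.*

*(b) No algorithm, whatever its running time, has ratio $c>\rho$, even for linear functions over a simplex.*

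Thus, for $\gamma=1$, the statistical barrier $\rho$ and the computational barrier $1-1/e$ do not compound. Only the smaller of the two matters. This has a consequence in which masks do not appear.

**Corollary 6.** *Let $f_1,\dots,f_m$ be monotone submodular set functions with $f_k(\emptyset)=0$ on the ground set of a matroid with independent sets $\mathcal I$. In time polynomial in $m$, the size of the ground set, and $1/\epsilon$, one can sample $Z\in\mathcal I$ such that*
$$\mathbb E\sum_kv_kf_k(Z)\ge\Big(1-\frac1e-\epsilon\Big)\max_{S\in\mathcal I}\sum_kv_kf_k(S)\qquad\text{for every }v\in[1-1/e,\,1]^m.$$
*The statement is false for $[\rho,1]^m$ whenever $\rho<1-1/e$.*

## 5. Performance Analysis

We use the standard regret bound for gradient projection.

**Lemma 7** ([14]). *Let $\mathcal Z\subseteq[0,1]^k$ be closed and convex. Let $v(1)\in\mathcal Z$ and $v(t+1)=\Pi_{\mathcal Z}(v(t)+\alpha(t)G(t))$, with positive nonincreasing steps and arbitrary vectors $G(t)$. For every $v^*\in\mathcal Z$,*
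$$\sum_{t=1}^T\langle G(t),v^*-v(t)\rangle\le\frac k{2\alpha(T)}+\frac12\sum_{t=1}^T\alpha(t)\|G(t)\|^2.$$

From now on, $y$ denotes a maximizer of $F$ over $\mathcal K$.

*Proof of Theorem 3.* Split $y-x$ into its positive and negative parts. By (2),
$$\begin{aligned}
\langle P\nabla F(x),y-x\rangle&\ge p_{\min}\gamma\big(F(x\vee y)-F(x)\big)-\frac{p_{\max}}\gamma\big(F(x)-F(x\wedge y)\big)\\
&\ge p_{\min}\gamma\big(F^*-F(x)\big)-\frac{p_{\max}}\gamma F(x).
\end{aligned}$$
By Lemma 7, the expectation of the left side at $x(\tau)$ is at most $O(1/\sqrt T)$. This gives the bound. For a product of intervals, take $y$ to be the top corner. Then $x\wedge y=x$, and the term containing $p_{\max}$ disappears.

For tightness, fix $c$ with $\gamma^2\rho/(1+\gamma^2\rho)<c<1$, so that $\rho(1-c)\gamma<c/\gamma$. Choose smooth convex increasing bijections $\phi_1,\phi_2$ of $[0,1]$ with $\phi_k'(0)\ge\gamma\phi_k'(1)$. We can take $\phi_1'(1)$ so close to $1/\gamma$, and $\phi_2'(0)$ so close to $\gamma$, that
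$$\rho(1-c)\phi_2'(0)<c\,\phi_1'(1).\tag{9}$$
Let $F_0(x)=1-(1-c\phi_1(x_1))(1-\phi_2(x_2))$. Then $F_0\in\mathcal C_\gamma$, $F_0(1,0)=c$, and $F_0(0,1)=1$. Run (5) on $F=\nu F_0$, where $\nu>0$, with $p=(1,\rho)$ and $\mathcal K=\{(1-v,v):0\le v\le1\}$. Use $g=\nabla F$ and start at $v=0$. Then
$$v(t+1)=\Pi_{[0,1]}\big(v(t)+\nu\alpha(t)Y_t\big),\qquad Y_t=\tfrac12(q_2\partial_2F_0-q_1\partial_1F_0).$$

The $Y_t$ are bounded. By (9), for small $\zeta>0$ their conditional means are below a negative constant while $v(t)\le\zeta$. So there is $\chi>0$, independent of $\nu$, such that $\mathbb E[e^{\chi'Y_t}\mid\text{past}]\le1$ in that region for all $\chi'\in[0,\chi]$. For each $t_0$, the process $\exp\big(\chi\sum_{t\ge t_0}\alpha(t)Y_t/\alpha(t_0)\big)$, stopped when $v$ first exceeds $\zeta$, is therefore a supermartingale.

If $v$ ever exceeds $\zeta$, then the process started at the last preceding visit to $0$ exceeds $e^{\chi\zeta/(\nu\alpha(t_0))}$. The maximal inequality and a union bound show that this has probability at most $\sum_{t_0\ge1}e^{-\chi\zeta\sqrt{t_0}/\nu}$, which tends to $0$ with $\nu$. Taking $\zeta$ and then $\nu$ small bounds $\mathbb E[F(x(\tau))]/F^*$ by a number arbitrarily close to $c$, uniformly in $T$. ∎

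Theorem 4 needs four lemmas. Call Stage 1 *successful* if all its estimates are accurate to within $\sigma$. It makes at most $2n^3$ estimates, so this has probability at least $1-\delta$. Write $r_i=d_ip_i$ for the corrected rates.

**Lemma 8.** *If Stage 1 is successful, then:*

*(a) $I(S)\le\sum c_{ij}$ for every $S$, where the sum is over the edges of $\mathcal E$ with exactly one end in $S$;*

*(b) $p_{\min}\le r_i\le p_{\max}$ for all $i$;*

*(c) the vector $\theta^*$ defined by $w(\theta_i^*)=\min\{1,\rho_0p_{\max}/r_i\}$ belongs to $\Theta$.*

*Proof.* (a) The cases $S=\emptyset$ and $S=[n]$ are trivial. Otherwise, consider the first round that records an edge $(i,j)$ with exactly one end in $S$. At the start of this round, $S$ is a union of parts. By subadditivity and (3), $I(S)$ is at most a sum of at most $n^2$ quantities $J$ examined in this round. Since $a_{ij}$ was the largest estimate, each of them is at most $(a_{ij}+\sigma)/p_0$. Hence $I(S)\le c_{ij}$.

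(b) The feasible set of (6) is closed under $\vee$, so $d$ is its greatest element. The vector $(p_{\min}/p_i)_i$ is feasible, because for it $p_{\min}J$ lies between the two sides of each constraint. Thus $p_{\min}/p_i\le d_i\le1$.

(c) By (b), the prescribed value of $w(\theta_i^*)$ lies in $[\rho_0,1]$, so $\theta^*\in[0,1]^n$. For an edge $(i,j)$ with mixed difference $J$, (6) gives
$$r_iJ\le d_i(a_{ij}-\sigma)_++2\sigma\le d_j(b_{ij}+\sigma)+2\sigma\le r_jJ+4\sigma,$$
and symmetrically $r_jJ\le r_iJ+4\sigma$. Since $a_{ij}+\sigma\le J+2\sigma$, we get
$$c_{ij}|r_i-r_j|\le6n^2\sigma/p_0=(1-\rho_0)p_0\eta.$$
The map $r\mapsto\min\{1,\rho_0p_{\max}/r\}$ is $(1/p_0)$-Lipschitz on $[p_0,1]$, and $w$ has slope $1-\rho_0$. Hence $c_{ij}|\theta_i^*-\theta_j^*|\le\eta$. ∎

The next lemma is where the critical value $\rho_0$ enters.

**Lemma 9.** *The function $\omega$ is Lipschitz on $[0,1]$ and takes values in $[0,1]$. Every path (7) satisfies $0\le\dot z_i\le e$ and $z(3)=x$.*

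*Proof.* The function $\theta/(e^{\gamma\theta}-1)$ is analytic at $0$, and the bracket in the definition of $\omega$ vanishes at $1$. So $\omega$ is analytic near $[0,1]$, and hence Lipschitz. It is nonnegative because $e^{\gamma\theta}-1\le\theta(e^\gamma-1)$ and $w\le1$. Using $\rho_0(1-\theta)=w(\theta)-\theta$, we find
$$\kappa\rho_0(1-\theta)(1-\omega(\theta))=w(\theta)-\frac{\kappa\theta}{1-e^{-\gamma\theta}}.$$
The subtracted function is convex, since $v/(1-e^{-v})=\frac v2+\frac v2\coth\frac v2$ is convex. Its endpoint values are $\rho_0$ and $1$, so $w$ is its chord. Thus $\omega\le1$.

The bounds on $\dot z_i$ follow from $0\le N_\theta\le1$ and $H_\theta\ge e^{-\gamma}\rho_0$. It remains to prove that
$$\int_0^3\frac{\rho_0N_\theta(s,u)}{H_\theta(u)}\,du=1.\tag{10}$$
By continuity, assume $0<\theta<1$. The left side is affine in $s$, so it suffices to check $s=\theta$ and $s=1$. At $s=\theta$, it equals $\gamma^{-1}\ln(H_\theta(3)/H_\theta(0))=1$. For $s=1$, the definition of $\omega$ gives $H_\theta(1)=\kappa\theta/(e^{\gamma\theta}-1)$. On $[1,2]$ the slope of $H_\theta$ is $\kappa\theta$, so $H_\theta(2)=e^{\gamma\theta}H_\theta(1)$. The left side of (10) is then $\rho_0\gamma\theta/(\kappa\theta)=1$. ∎

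Fix a state and its path. Define the nonnegative quantities
$$D_i(u)=\int_0^u\partial_iF(z(v))\dot z_i(v)\,dv,\qquad C_i(u)=D_i(u)+\frac{y_i}\gamma\partial_iF(z(u)).$$
The usual analysis rests on $\sum_iC_i(u)\ge F^*-F(0)$ for each $u$. We need a version in which different coordinates are read at different points of the path.

**Lemma 10.** *If Stage 1 is successful, then for all probability densities $\pi_1,\dots,\pi_n$ on $[0,3]$,*
$$\sum_i\int_0^3\pi_iC_i\,du\ge F^*-F(0)-\sum_{(i,j)\in\mathcal E}c_{ij}\|\pi_i-\pi_j\|_1.$$

*Proof.* Fix $u$ and $S$, and write $z=z(u)$ and $\Phi(v)=F(v_S+\mathbf 1_{S^c})$. By (1), $\partial_iF\ge\partial_i\Phi$ for $i\in S$. Since the path is nondecreasing, this and (2) give
$$\sum_{i\in S}C_i(u)\ge[\Phi(z)-\Phi(0)]+[\Phi(z\vee y)-\Phi(z)]\ge\Phi(y)-\Phi(0).$$
Again by (1), the function $v\mapsto F(v_S)-\Phi(v)$ is nondecreasing. Its total increase from $0$ to $\mathbf 1$ is $I(S)$. Therefore
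$$\Phi(y)-\Phi(0)\ge F(y_S)-F(0)-I(S).$$

Let $\mu_i=F(y_{[i]})-F(y_{[i-1]})$. Then $\sum_i\mu_i=F^*-F(0)$, and submodularity gives $\sum_{i\in S}\mu_i\le F(y_S)-F(0)$. We conclude that
$$\sum_{i\in S}(C_i(u)-\mu_i)\ge-I(S).$$
Apply this to $S=\{i:\pi_i(u)>a\}$, use Lemma 8(a), and integrate over $a\ge0$. The result is
$$\sum_i\pi_i(u)(C_i(u)-\mu_i)\ge-\sum_{(i,j)\in\mathcal E}c_{ij}|\pi_i(u)-\pi_j(u)|.$$
Integration over $u$ finishes the proof. ∎

The conditional means of the update directions in (8) are
$$G_i^\bullet=r_i\int_0^3k_i^\bullet(u)\,\partial_iF(z(u))\,du.$$
We now bound the approximation gap by linear regret terms, as in [3, 15]. The splitting of the bilinear term follows the idea of counterfactual regret [16].

**Lemma 11.** *There is a constant $L=L(\gamma)$ such that, if Stage 1 is successful, every state satisfies*
$$\begin{aligned}
&\langle G^x,y-x\rangle+\sum_iy_iG_i^s(\theta_i^*-s_i)+\langle G^\theta,\theta^*-\theta\rangle\\
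&\qquad\ge\rho_0p_{\max}\big[\Gamma(F^*-F(0))-(F(x)-F(0))-nL\eta\big].
\end{aligned}\tag{11}$$

*Proof.* Keeping the state and its path fixed, define
$$\ell(x',s',\theta')=\sum_ir_i\Big\{\int_0^3\big[\rho_0x_i'N_{\theta_i}(s_i',u)\,\partial_iF(z(u))+\kappa N_{\theta_i}(\theta_i',u)D_i(u)\big]du-w(\theta_i')D_i(3)\Big\}.$$
At $(x',s',\theta')=(x,s,\theta)$, equation (7) shows that the integrand is the derivative of $H_{\theta_i}D_i$. Since $D_i(0)=0$ and $H_{\theta_i}(3)=w(\theta_i)$, we obtain $\ell(x,s,\theta)=0$.

Next, $N_{\theta_i}$ is affine in its first argument, with slope $\Delta_{\theta_i}$. Hence
$$y_iN_{\theta_i}(\theta_i^*,u)-x_iN_{\theta_i}(s_i,u)=(y_i-x_i)N_{\theta_i}(s_i,u)+y_i(\theta_i^*-s_i)\Delta_{\theta_i}(u).$$
The coefficient of $\theta_i'$ in $\ell$ is $r_i\big[\kappa\int_0^3\Delta_{\theta_i}D_i\,du-(1-\rho_0)D_i(3)\big]$, which equals $G_i^\theta$ by Fubini's theorem. So the left side of (11) is
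$$\ell(y,\theta^*,\theta^*)-\ell(x,s,\theta)=\ell(y,\theta^*,\theta^*).$$

Let $\lambda(v)=v/w(v)$, and consider the probability densities
$$\pi_i=\frac{N_{\theta_i}(\theta_i^*,\cdot)}{w(\theta_i^*)}=\lambda(\theta_i^*)m^++(1-\lambda(\theta_i^*))m^-_{\theta_i}.$$
Because $\rho_0=\kappa/\gamma$,
$$\ell(y,\theta^*,\theta^*)=\sum_ir_iw(\theta_i^*)\Big[\kappa\int_0^3\pi_iC_i\,du-D_i(3)\Big].$$
By Lemma 8(b), the factor $r_iw(\theta_i^*)=\min\{r_i,\rho_0p_{\max}\}$ lies between $\rho_0p_{\max}\min\{\rho/\rho_0,1\}$ and $\rho_0p_{\max}$. Also $\kappa\min\{\rho/\rho_0,1\}=\Gamma$ and $\sum_iD_i(3)=F(x)-F(0)$. As $C_i,D_i\ge0$, it follows that
$$\ell(y,\theta^*,\theta^*)\ge\rho_0p_{\max}\Big[\Gamma\sum_i\int_0^3\pi_iC_i\,du-(F(x)-F(0))\Big].$$

Finally,
$$\|\pi_i-\pi_j\|_1\le2|\lambda(\theta_i^*)-\lambda(\theta_j^*)|+2|\omega(\theta_i)-\omega(\theta_j)|.$$
Put $L=2\operatorname{Lip}(\lambda)+2\operatorname{Lip}(\omega)$. Both $\theta$ and $\theta^*$ lie in $\Theta$, so $c_{ij}\|\pi_i-\pi_j\|_1\le L\eta$ on each edge. Lemma 10 now gives (11). ∎

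*Proof of Theorem 4.* Condition on a successful Stage 1, which fixes $d$, $\Theta$, and $\theta^*$. We have $|k_i^x|,|k_i^s|\le1$. The bracket in $k_i^\theta$ lies in $[-1,1]$, so $|k_i^\theta|\le e$. The second moments of $\hat G^x,\hat G^s,\hat G^\theta$ are therefore at most $9B^2$, $9B^2$, and $81B^2$.

Apply Lemma 7 to $x$, to $\theta$, and to each $s_i$ separately, multiplying the bound for $s_i$ by $y_i\in[0,1]$. The expected sum of the left sides of (11) over $T$ iterations is at most
$$\frac{3n}{2\alpha}+\frac{99}2\alpha TB^2\le18B\sqrt{nT}.$$
Since $18/\rho_0<30$, the conditional expectation of $F(x(\tau))-F(0)$ is at least
$$\Gamma(F^*-F(0))-nL\eta-\frac{30B}{p_0}\sqrt{\frac nT}.$$

If Stage 1 fails, Stage 2 is still well defined, because $0$ satisfies (6) and lies in $\Theta$. In that case $F(x(\tau))\ge F(0)$. Assumption 2 implies $\|\nabla F\|\le B/p_0$, and so $F^*-F(0)\le\sqrt nB/p_0$. Using $F(0)\ge0$, we arrive at
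$$\mathbb E[F(x(\tau))]\ge\Gamma F^*-nL\eta-\frac{30B}{p_0}\sqrt{\frac nT}-\frac{\delta\sqrt nB}{p_0}.$$
Choose $\eta=\epsilon/(3nL)$, $T=\lceil8100nB^2/(p_0\epsilon)^2\rceil$, and $\delta=p_0\epsilon/(3\sqrt nB)$. Each error term is then at most $\epsilon/3$. For fixed $\gamma$, the accuracy $\sigma$ is a constant multiple of $p_0^2\epsilon/n^3$, which gives the query count for the at most $2n^3$ estimates. ∎

We turn to the lower bounds. The barrier $1-e^{-\gamma}$ is known in the query model for weakly DR-submodular functions [4]. Here we need it for functions that are also submodular, together with the barrier $\gamma\rho$.

*Proof of Theorem 5.* We use Label Cover. An instance is a bipartite graph with sides $U,W$, in which all vertices of $U$ have the same positive degree, together with a map $\psi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies $uv$ if $\psi_{uv}$ sends the label of $u$ to the label of $v$. For each $\zeta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish two cases [17, 18]:

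- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a $\zeta^2$ fraction of the edges.

Let $\mathcal K_0$ consist of the $x\in[0,1]^{U\times\Sigma}$ such that $\sum_ax_{ua}\le1$ for each $u$ and, for each $v$ and $b$, the sum $\sum_{a:\psi_{uv}(a)=b}x_{ua}$ is the same for all neighbors $u$ of $v$. Given $x\in\mathcal K_0$, call $u$ *heavy* if $x_{ua}>\zeta$ for some $a$. Give each heavy $u$ such a label, and give each $v$ the label $b$ with probability at least the common sum. Every edge at a heavy vertex is satisfied with probability greater than $\zeta$. In a NO instance, at most a $\zeta$ fraction of $U$ is therefore heavy.

For rational $\zeta<1/2$, define $\phi$ by $\phi(0)=0$, with $\phi'$ equal to $\gamma$ on $[0,\zeta]$, equal to $1$ on $[2\zeta,1]$, and affine in between. Put
$$\Phi_1(x)=\frac1{|U|}\sum_u\Big[1-\prod_a(1-\phi(x_{ua}))\Big],\qquad \Phi_2(x)=\frac1{|U|}\sum_{u,a}\phi(x_{ua}).$$
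Both functions belong to $\mathcal C_\gamma$ and map $\mathcal K_0$ into $[0,1]$. In a YES instance, both are at least $1-2\zeta$ at the indicator vector of a satisfying labeling. In a NO instance, treating heavy vertices separately and using $\ln(1-t)\ge-t/(1-t)$ gives
$$\Phi_1\le1-e^{-\gamma/(1-\zeta)}+\zeta,\qquad \Phi_2\le\gamma+\zeta\qquad\text{on }\mathcal K_0.\tag{12}$$

Suppose that we can efficiently sample a point of $\mathcal K_0$ whose expected value on YES instances exceeds the corresponding bound in (12) by a constant. Comparing its value with a threshold inside this gap accepts YES instances with constant probability and never accepts NO instances. Then NP = RP.

An algorithm of ratio $c>1-e^{-\gamma}$ provides such a sampler. Run it on $\Phi_1$, simulating the masks, with $\zeta$ and $\epsilon$ small constants.

Now suppose that $c>\gamma\rho$. For $m\ge2$, let
$$\mathcal K=\Big\{(x^1,\dots,x^m)\in\mathcal K_0^m:\ \bar x:=\sum_kx^k\in\mathcal K_0\Big\},\qquad F_\xi=\frac1{|U|}\sum_{k,u,a}\xi_{kua}\phi(x^k_{ua}),$$
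and take $g=\nabla F_\xi$. We define $m$ instances. In instance $j$, the coordinates of block $j$ have $\xi=1$ and rate $\rho$. All other coordinates have independent Bernoulli$(\rho)$ variables $\xi$ and rate $1$.

In every instance, the products of $q$ and $\xi$ are independent Bernoulli$(\rho)$ variables. Thus the oracle can be simulated without knowing $j$, and the law of the output does not depend on $j$. The objective of instance $j$ is $F_j=\Phi_2(x^j)+\rho\sum_{k\ne j}\Phi_2(x^k)$, whose maximum is at least $\max_{\mathcal K_0}\Phi_2$. Since $\phi$ is convex with $\phi(0)=0$, it is superadditive. Averaging the guarantee over $j$ gives
$$c\max_{\mathcal K_0}\Phi_2-\epsilon\le\Big(\rho+\frac1m\Big)\mathbb E\sum_k\Phi_2(x^k)\le\Big(\rho+\frac1m\Big)\mathbb E[\Phi_2(\bar x)].\tag{13}$$
For small constants $\zeta$, $\epsilon$, and $1/m$, this makes $\mathbb E[\Phi_2(\bar x)]$ exceed $\gamma+\zeta$ by a constant on YES instances. Part (a) follows.

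For (b), use the same $m$ instances with $\mathcal K_0=[0,1]$ and $\Phi_2(x)=x$. Then (13) gives $c-\epsilon\le\rho+1/m$ for all $m$ and $\epsilon$. ∎

*Proof of Corollary 6.* Delete the loops of the matroid. Unless all the functions vanish, scale them by a common factor so that $\max_{k,i}f_k(\{i\})=1$. Let $F_k\in\mathcal C_1$ be the multilinear extension of $f_k$. The marginal values of $f_k$ at a random set form an unbiased gradient of $F_k$ with coordinates in $[0,1]$.

Let $\mathcal K$ consist of the points $(x,\dots,x)$ with $x$ in the matroid polytope. Answer a query $(x^1,\dots,x^m)$ by stacking stochastic gradients of $F_k$ at $x^k$. Here $\rho_0=1-1/e$. For any $v\in[\rho_0,1]^m$, this oracle satisfies Assumption 2 for the objective
$$\sum_k\frac{v_k}{\rho_0}F_k(x^k),$$
with rate $\rho_0/v_k\in[\rho_0,1]$ on block $k$. In particular, $\rho\ge\rho_0$. Neither the oracle nor the algorithm depends on $v$, so Theorem 4 gives ratio $1-1/e$ for every $v$ with the same output distribution.

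Randomized swap rounding [19] turns a point $x$ of the matroid polytope into a random independent set $Z$ without consulting the objective. It satisfies $\mathbb E[f_k(Z)]\ge F_k(x)$ for every $k$. Each weighted optimum is at least $\rho_0$, so the additive error becomes a multiplicative one.

For the last claim, take the uniform matroid of rank one on $[m]$ and $f_k(S)=|S\cap\{k\}|$. Some element is chosen with probability at most $1/m$. Give it weight $1$, and give all the others weight $\rho$. The ratio is then at most $\rho+1/m$. ∎

## 6. Conclusion

With masked gradients, the achievable ratio depends on the sampling rates only through $\rho=p_{\min}/p_{\max}$. The block-coordinate recursion has ratio exactly $\gamma^2\rho/(1+\gamma^2\rho)$ over convex sets. The best efficient algorithm has ratio $\min\{\gamma\rho,1-e^{-\gamma}\}$, unless NP = RP, and needs only a logarithmic factor more than the usual $O(1/\epsilon^2)$ queries.

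We have not optimized the dependence of Stage 1 on $n$. That stage also relies on the rates being fixed, and we leave open the optimal ratio when they vary with time or with the query point.
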